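# Approximating Kernel Counts with Likelihood-Based Pseudo-Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which ways of generalizing visit counts across states can be expressed by the pseudo-counts of Bellemare et al. (2016). Our targets are kernel counts, in which a visit to $y$ counts as $k(x,y)$ visits to $x$. Our models are Bayesian mixtures of fixed distributions and exact penalized maximum likelihood estimators that give no rarely visited state probability above one half.

We determine the least worst-case multiplicative distortion over histories of length at most $T$, for every kernel, up to a power and a factor $\log T$. In fixed dimension it is $\Theta(T^{1/3})$ for neighbourhood counts on a grid and $T^{1/9+o(1)}$ for the Gaussian kernel. For the Laplace kernel it is bounded in $T$ but, for large $T$, exponential in the dimension. For polynomially decaying kernels it is $O(\log T)$ on every finite metric space. The models attaining these bounds depend on $T$ and use one unreachable state. The lower bounds concern individual counts and are not regret bounds.

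## 1 Introduction

A visit count is useful in a large state space only if similar states share it. One way to arrange this is to choose a similarity $k$ and use the *kernel count*
$$1+\sum_{t=1}^n k(x,x_t).$$
Counts of this kind appear in regret analyses (Domingues et al., 2021) and in Atari agents (Badia et al., 2020).

Bellemare et al. (2016) proposed a second way. They read a *pseudo-count* off the rate at which a density model learns, and related it to information gain when the model is a Bayesian mixture. The similarity is now implicit in the model, and they left open the problem of understanding the metric that it induces.

In this paper we show that likelihood-based models cannot express certain common similarities, whatever the model class or prior. The log-probabilities of such a model are tied to the increments of a single potential function. Mixed differences of that function can be taken in either order, and this forces a triangle inequality on the similarity. We then construct models that come close to the resulting bounds.

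| Kernel | Space | Least distortion at horizon $T$ |
|---|---|---|
| $\mathbb I\{\lVert x-y\rVert\le r\}$ | $\mathbb Z^d$, with $d$ and $r\ge1$ fixed | $\Theta(T^{1/3})$ |
| $e^{-\lVert x-y\rVert^2}$ | $\mathbb R^d$, with $d$ fixed | $T^{1/9+o(1)}$ |
| $e^{-\lVert x-y\rVert}$ | $\mathbb R^d$, with $T\ge e^d$ | $e^{\Theta(d)}$ as $d\to\infty$ |
| $(1+\mathrm{dist}(x,y))^{-p}$ | any finite metric space | $O_p(\log T)$ |

The table concerns the admissible models and the notion of distortion defined in Section 2. We also show that the obstruction is a pointwise one. For every kernel, some admissible model yields a bonus that dominates the kernel bonus and has nearly the same sum along every trajectory of length at most $T$.

## 2 Notation

Let $\mathcal X$ be a finite set of reachable states. A model may give probability to states outside $\mathcal X$, as an image model does to frames that a game never displays. We represent a history by its count vector $N\in\mathbb N^{\mathcal X}$, of length $|N|$, and write $e_x$ for one visit to $x$. The horizon is an integer $T\ge2$. The symbols $c$ and $C$ denote positive absolute constants, which may change from line to line.

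A model assigns probability $\rho=\rho(x;N)$ to $x$, and $\rho'=\rho(x;N+e_x)$ after one more visit. Following Bellemare et al. (2016), its pseudo-count and prediction gain are
$$\hat N(x;N)=\frac{\rho(1-\rho')}{\rho'-\rho},\qquad \mathrm{PG}(x;N)=\log\frac{\rho'}{\rho}.$$
If $0<\hat N<\infty$, then $0<\rho<\rho'<1$ and $1/\hat N=(e^{\mathrm{PG}}-1)/(1-\rho')$. Consequently,
$$0<\mathrm{PG}\le\frac1{\hat N};\qquad \mathrm{PG}\ge\frac1{1+2\hat N}\ \text{ if }\rho'\le\tfrac12;\qquad \frac1{\hat N}\le4\,\mathrm{PG}\ \text{ if }\rho'\le\tfrac12,\ \mathrm{PG}\le1.\tag{1}$$

**Definition 1 (Admissible model).** Let $(p_\theta)$ be any family of fixed distributions. A model is *likelihood-based* if $\rho(\cdot\,;N)$ is either

1. the posterior predictive distribution under a prior on $\theta$, or
2. a distribution $p_\theta$ maximizing $\sum_xN(x)\log p_\theta(x)-R(\theta)$, for a fixed real penalty $R$ and a fixed tie-breaking rule.

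It is *admissible* if, in addition, $\rho(x;N)\le\frac12$ whenever $0<N(x)\le|N|/10$.

A *kernel* is a function $k:\mathcal X^2\to[0,1]$ with $k(x,x)=1$. It need not be symmetric. Its count is
$$S(x;N)=1+\sum_yk(x,y)N(y).$$
We omit $N$ when it is clear from context.

**Definition 2 (Distortion).** A model has *distortion at most $D$* at horizon $T$ if there is a scale $b\ge1$ such that
$$\frac bD\,S(x;N)\le\hat N(x;N)\le b\,S(x;N)\qquad\text{for all }x\in\mathcal X,\ |N|\le T.$$
We write $D_T(k)$ for the infimum of $D$ over admissible models. On an infinite space, $D_T(k)$ is the supremum over finite subsets.

Pseudo-counts within a factor $A$ of $S$ in both directions have distortion at most $A^2$. The condition $b\ge1$ keeps a model from lowering its distortion by shrinking every pseudo-count towards zero.

Some restriction on the model is needed for a lower bound. For small $\eta$, set $\rho(x;N)=\eta S(x;N)$ for $|N|\le T+1$ and give the remaining mass to an unreachable state. Then $\hat N=(1-\rho')S$, so the distortion is close to 1. The obstruction below therefore comes from fitting by likelihood.

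## 3 From Likelihoods to a Triangle Inequality

### 3.1 Three States in a Corridor

We begin with an informal example. Take three states $z,x,y$ in a row, and let a visit count for the state and its neighbours. After $n$ visits to $y$, the count of $x$ is about $n$ and the count of $z$ is 1. The model must now regard $x$ as familiar, so a few visits to $x$ should barely change it. Yet the same few visits must multiply the count of $z$ several times over. The two requirements conflict more strongly as $n$ grows.

### 3.2 The Lower Bound

The following theorem quantifies the conflict when $x$ affects many states at once. All proofs are in the appendix.

**Theorem 1.** *Suppose an admissible model has distortion at most $D$ at horizon $T$. Let $|N|\le T/10$, $x\in\mathcal X$ and $\tau>0$. Let $Z\subseteq\mathcal X\setminus\{x\}$ satisfy $S(z)\le\tau k(z,x)$ for all $z\in Z$. Then*
$$S(x)\sum_{z\in Z}\frac{N(z)^2}{S(z)}\le CD^3\tau^2.$$

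The condition on $Z$ says that $\tau$ visits to $x$ would at least double the count of each of its states. Two choices of history give geometric consequences.

**Corollary 1.** *Let $D=D_T(k)$.*

*(a) For all states $x,y,z$,*
$$k(z,x)^2\,k(x,y)\le CD^3\big(k(z,y)+1/T\big).$$

*(b) Let $x,z_1,\dots,z_m$ be distinct, with $m\le T/20$. If $k(z_i,x)=a$ for all $i$ and $k(z_i,z_j)\le1/m$ for $i\ne j$, then $ma\le CD^3$.*

Part (a) describes the induced metric. Writing $\ell=\log(1/k)$, it says that
$$\min\{\ell(z,y),\log T\}\le2\ell(z,x)+\ell(x,y)+3\log D+C.$$
Part (b) limits the total count that one visit can give to mutually dissimilar states.

## 4 General Kernels

Theorem 1 is essentially the only obstruction. Define
$$Q(x;N)=\sum_{z\ne x}\frac{N(z)^2k(z,x)^2}{S(z;N)^3},\qquad \Gamma_T(k)=1+\max_{x,\,|N|\le T}S(x;N)\,Q(x;N).$$
Neither quantity refers to a density model.

**Theorem 2.** *For every kernel on a finite set,*
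$$c\left(\frac{\Gamma_{T/10}(k)}{\log T}\right)^{1/3}\le D_T(k)\le C\,\Gamma_T(k)\log T.$$
*The upper bound is achieved by a penalized maximum likelihood model that depends on $T$ and uses one unreachable state.*

This tells us which decay profiles can be expressed regardless of dimension. Let $\varphi:[0,\infty)\to[0,1]$ be nonincreasing with $\varphi(0)=1$, and set
$$\varphi_T=\max\{\varphi,1/T\},\qquad \kappa=\sup_{r>0}\frac{\varphi_T(r)}{\varphi_T(2r)}.$$

**Theorem 3.** *Let $D_T^*$ be the supremum of $D_T(\varphi\circ\mathrm{dist})$ over all finite metric spaces. Then*
$$c\,\kappa^{1/6}\le D_T^*\le C\kappa^2\log T.$$
*The lower bound already holds over subsets of Euclidean spaces.*

Thus $D_T^*$ is polylogarithmic in $T$ if and only if $\kappa$ is. For $\varphi(r)=(1+r)^{-p}$ we have $\kappa\le2^p$.

Even when the distortion is large, the excess bonus that it causes need not accumulate.

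**Proposition 1.** *For every kernel on a finite set, the model of Theorem 2 has a bonus $B=\beta\hat N^{-1/2}$, for a suitable $\beta>0$, such that $B(x;N)\ge S(x;N)^{-1/2}$ whenever $|N|\le T$. Moreover, for every sequence $x_{1:n}$ with $n\le T$ and running counts $N_t$,*
$$\sum_{t=1}^nB(x_t;N_{t-1})\le C\sqrt{\log T}\,\sum_{t=1}^nS(x_t;N_{t-1})^{-1/2}.$$

## 5 Standard Kernels

For the kernels in common use we obtain sharper bounds, and we obtain them with Bayesian mixtures. These are models to which the information gain inequality of Bellemare et al. (2016, Theorem 1) applies. All norms are Euclidean.

**Theorem 4.** *The following bounds hold. On each finite subset, the upper bounds are achieved by Bayesian mixtures that depend on $T$ and use one unreachable state.*

*(a) Let $k=\mathbb I\{\|x-y\|\le r\}$ on $\mathbb Z^d$, where $r\ge1$ and a ball of radius $r$ contains $\sigma$ lattice points. Then*
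$$cT^{1/3}\le D_T(k)\le C(\sigma T)^{1/3}.$$

*(b) Let $k=e^{-\|x-y\|^2}$ on $\mathbb R^d$, with $d$ fixed. Then*
$$cT^{1/9}\le D_T(k)\le T^{1/9+o(1)}.$$

*(c) Let $k=e^{-\|x-y\|}$ on $\mathbb R^d$. Then*
$$c\min\{e^{d/64},T\}^{1/18}\le D_T(k)\le16\cdot3^d.$$

*(d) Let $k=(1+\|x-y\|^2)^{-1}$ on $\mathbb R^d$. Then $D_T(k)\le C\log^2T$ for every $d$.*

The lower bounds in (a) and (b) need only three states on a line. In (d), Theorem 3 improves the bound to $C\log T$ if we use maximum likelihood in place of a mixture.

## 6 Related Work

Bellemare et al. (2016) compared pseudo-counts with empirical counts asymptotically, and Ostrovski et al. (2017) studied the choice of density model experimentally. The closest work is that of Ali Taïga et al. (2018). They give finite-time conditions under which pseudo-counts track the counts of a state aggregation, and study the aggregation that a model induces. Osband et al. (2018) exhibit a Gaussian density model whose bonus is poorly aligned with uncertainty in a linear bandit. These works analyze a given model. We know of no earlier lower bound that holds across model classes and priors.

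Berti et al. (2023) study exchangeable sequences whose predictive probabilities are kernel sums. Sariev and Savov (2023) prove that on a countable space the kernel must then come from a partition. Their result concerns exact probabilities. Ours concern approximate pseudo-counts, for which many other kernels become possible.

A similar question arises in locality-sensitive hashing. Charikar (2002) showed that hashable similarities obey a triangle inequality, and Chierichetti et al. (2017) studied the corresponding distortion. Backurs et al. (2018) found that polynomial decay makes kernel sums easier to evaluate in high dimension, and our random projection in Theorem 4(d) is in the spirit of their work. Our constructions also use two standard tools: convex duality and the Laplace functional of a Poisson process (Kingman, 1993).

## 7 Future Directions

We have described which kernel counts an admissible model can express. Three questions remain.

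**Online learners.** Our lower bound does not cover order-dependent models, such as CTS or a network trained by one gradient step per frame. It would be useful to know how far from its optimum such a model must stay in order to express a Gaussian count.

**Accurate densities.** Our constructions place at least half of their mass on an unreachable state. We do not know whether the same distortions can be achieved by models that also predict well.

**The general exponent.** Theorem 2 leaves a gap between the powers $1/3$ and $1$. Likewise, Theorem 4(c) does not identify the base of the exponential.

## A From Likelihoods to a Triangle Inequality

Throughout this section the model is admissible and has finite distortion at horizon $T$. In particular, its probabilities and prediction gains are positive for $|N|\le T$.

**Lemma 1.** *There is a real function $F$ such that, for all $x$ and $|N|\le T$,*
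$$\log\rho(x;N)\le F(N+e_x)-F(N)\le\log\rho(x;N+e_x).$$

*Proof.* For a mixture, let $F(N)=\log\mathbb E_\theta\prod_yp_\theta(y)^{N(y)}$. The first inequality is then an equality, and the second holds because $\mathrm{PG}>0$.

For a penalized estimator, let $F(N)$ be the maximum of its objective. Substituting the maximizer for $N$ into the objective for $N+e_x$ gives the first inequality, and shows by induction that $F$ is finite. The reverse substitution gives the second. ∎

Write $\Delta_{x,s}F(M)=F(M+2se_x)-2F(M+se_x)+F(M)$.

**Lemma 2.** *Let $s\ge1$ be an integer with $|M|+2s\le T$, and let $q_j=\mathrm{PG}(x;M+je_x)$ for $0\le j<2s$. Then*
$$s(s-1)\min_jq_j\le\Delta_{x,s}F(M)\le s(s+1)\max_jq_j.$$

*Proof.* Let $l_i=\log\rho(x;M+ie_x)$ and $f_i=F(M+(i+1)e_x)-F(M+ie_x)$. By Lemma 1, $l_i\le f_i\le l_{i+1}$. Now
$$\Delta_{x,s}F(M)=\sum_{i=0}^{s-1}(f_{i+s}-f_i).$$
The $i$-th term is at least $l_{i+s}-l_{i+1}$, a sum of $s-1$ of the $q_j$. It is at most $l_{i+s+1}-l_i$, a sum of $s+1$ of them. ∎

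*Proof (Theorem 1).* Let $n=|N|$, and let $S(\cdot)$ denote counts at $N$. Discard the states of $Z$ with $N(z)=0$. If any remain, then $n\ge1$, $\tau\ge1$ and $S(x)\le2n$.

We first remove two easy cases. Fewer than 50 states have $N(z)>n/50$. Since $N(z)\le S(z)\le\tau$, each such state in $Z$ contributes at most $2nN(z)\le100\tau^2$ to the left-hand side. We discard these too, and set
$$W=\sum_{z\in Z}\frac{N(z)^2}{S(z)}\le n,\qquad t=\lceil180D\tau\rceil.$$
If $t>T/4$, then $S(x)W\le2n^2\le t^2$ and we are done. Otherwise $5n+2t\le T$, which keeps every history below within the horizon.

Let $s_z=2N(z)$, so that
$$s_z(s_z-1)\ge2N(z)^2,\qquad s_z(s_z+1)\le6N(z)^2.$$
Let $V$ be a random vector supported on $Z$ whose coordinates are independent, with $V(z)$ uniform on $\{0,2s_z\}$. Define
$$J(M)=\mathbb EF(M+V)-F(M+\mathbb EV).$$
Replacing the coordinates of $\mathbb EV$ by those of $V$, one at a time, gives
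$$J(M)=\frac12\sum_{z\in Z}\mathbb E\,\Delta_{z,s_z}F(M+V_z),\tag{2}$$
where $V_z$ is a random integer vector supported on $Z\setminus\{z\}$ with $0\le V_z\le4N$. We apply Lemma 2 to (2) at three points.

*At $M=N$.* Each gain $\mathrm{PG}(z;M')$ that occurs has $N\le M'$ and $M'+e_z\le5N$. In $M'+e_z$, the state $z$ therefore occurs at most $5N(z)\le n/10$ times, and admissibility gives $\rho'\le\frac12$. Also $\hat N(z;M')\le5bS(z)$. By (1) and $b\ge1$, the gain is at least $1/(15bS(z))$. Hence
$$J(N)\ge\frac W{15b}.$$

*At $M=N+te_x$.* Every count of $z$ that occurs is at least $tk(z,x)\ge tS(z)/\tau$. By (1), the gain is at most $D\tau/(btS(z))$. Hence
$$J(N+te_x)\le\frac{3D\tau W}{bt}\le\frac W{60b}.$$

*At $M=N+2te_x$.* All gains are positive, so $J(N+2te_x)\ge0$.

Together these give $\Delta_{x,t}J(N)\ge W/(30b)$. We now take the differences in the other order. Every history containing $N$ gives $x$ a count of at least $S(x)$, so Lemma 2 yields
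$$\Delta_{x,t}J(N)=\mathbb E\,\Delta_{x,t}F(N+V)-\Delta_{x,t}F(N+\mathbb EV)\le\frac{2t^2D}{bS(x)}.$$
Comparing the two bounds, $S(x)W\le60Dt^2\le CD^3\tau^2$. ∎

*Proof (Corollary 1).* Theorem 1 holds with $D=D_T(k)$ by taking the infimum over models.

(a) The claim is immediate if two of the states coincide, if $k(z,x)=0$, or if $T<40$. Otherwise let
$$m=\lfloor T/40\rfloor,\qquad s=1+\lceil mk(z,y)\rceil,\qquad N=me_y+se_z.$$
Then $|N|\le3m\le T/10$, $S(z)\le2s$ and $S(x)\ge mk(x,y)$. Theorem 1 with $Z=\{z\}$ and $\tau=2s/k(z,x)$ gives $k(z,x)^2k(x,y)\le CD^3s/m$. Finally, $s/m\le k(z,y)+160/T$.

(b) We may assume $ma>1$. Let $N=\lceil1/a\rceil e_x+\sum_ie_{z_i}$. Then $|N|\le2m\le T/10$, $S(z_i)\le5$ and $S(x)\ge1/a$. Theorem 1 with $\tau=5/a$ gives $m/(5a)\le CD^3/a^2$. ∎

## B General Kernels

We first show that every smooth convex potential comes from a model. We denote the unreachable state by $\bot$.

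**Lemma 3.** *Let $F$ be convex and differentiable on a convex open set containing $[0,\infty)^{\mathcal X}$. For some $\eta>0$ there is a penalized maximum likelihood model, with all probabilities on $\mathcal X$ at most $\frac12$, such that*
$$\rho(x;N)=\eta\,e^{\partial_xF(N)}\qquad\text{for }|N|\le T+1.$$

*Proof.* The parameters are the count vectors $M$ with $|M|\le T+1$. Let $p_M(x)=\eta e^{\partial_xF(M)}$, with $\eta$ small enough that $p_M(\mathcal X)\le\frac12$ for all $M$, and give the remainder to $\bot$. Let $R(M)=M\cdot\nabla F(M)-F(M)$. The objective at $N$ is
$$|N|\log\eta+F(M)+\nabla F(M)\cdot(N-M).$$
By convexity it is maximized at $M=N$. For any other maximizer $M$, the tangent plane at $M$ also supports $F$ at $N$. Then $\nabla F(M)=\nabla F(N)$, and so $p_M=p_N$. ∎

*Proof (Theorem 2).* For the lower bound, fix $x$ and $|N|\le T/10$, and let $\tau_z=S(z)/k(z,x)\in[1,\infty]$. Then
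$$S(x)Q(x)=S(x)\sum_{z\ne x}\frac{N(z)^2}{S(z)}\,\tau_z^{-2}.$$
The states with $\tau_z>T$ contribute at most $(1+|N|)|N|/T^2\le1$. By Theorem 1, those with $2^{j-1}<\tau_z\le2^j$ contribute at most $CD^3$. Summing over $0\le j\le\lceil\log_2T\rceil$ gives $\Gamma_{T/10}\le CD^3\log T$.

For the upper bound, let $\delta=1/\log(T+2)$, $\gamma=1-\delta\in(0,1)$ and $w=1/(2e\Gamma_T)$. Define
$$F(N)=w\sum_zN(z)^2\,S(z;N)^{-\gamma}.$$
On $v>0$, the Hessian of $(u,v)\mapsto u^2v^{-\gamma}$ has nonnegative diagonal and determinant $2\gamma(1-\gamma)u^2v^{-2\gamma-2}\ge0$. Since $S$ is affine in $N$, the function $F$ is convex wherever all the $S(z;N)$ are positive. The model of Lemma 3 then has
$$\mathrm{PG}(x;N)=\int_0^1\partial_x^2F(N+ue_x)\,du.$$
With $q=N(x)/S(x)\in[0,1]$, differentiation gives
$$\frac{\partial_x^2F}{w}=\frac{2-4\gamma q+\gamma(\gamma+1)q^2}{S(x)^{\gamma}}+\gamma(\gamma+1)\sum_{z\ne x}\frac{N(z)^2k(z,x)^2}{S(z)^{\gamma+2}}.$$
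The quadratic in $q$ decreases on $[0,1]$ from $2$ to $\delta(1+\delta)$. Along the segment of integration we have $1\le S^\delta\le e$, no count decreases, and $S(x)$ at most doubles. Therefore
$$\frac{w\delta}{2S(x)}\le\mathrm{PG}(x;N)\le2ew\left(\frac1{S(x)}+Q(x)\right)\le\frac1{S(x)}.\tag{3}$$
By (1), $S/4\le\hat N\le2S/(w\delta)$. With $b=2/(w\delta)\ge1$, the distortion is at most $16e\,\Gamma_T\log(T+2)$. ∎

*Proof (Theorem 3).* For the upper bound, fix $x$ and $|N|\le T$. Let $a_y=\varphi_T(\mathrm{dist}(x,y))$. The triangle inequality gives
$$\varphi_T(\mathrm{dist}(z,y))\ge\min\{a_z,a_y\}/\kappa.$$
Order the states by decreasing $a_y$, and let $U_z$ be the sum of $N(y)$ over the states up to and including $z$. Replacing $\varphi$ by $\varphi_T$ increases a count by at most 1, so
$$2S(z)\ge1+\frac1\kappa\sum_yN(y)\min\{a_z,a_y\}\ge\frac{a_z}\kappa\max\{S(x),U_z\}.$$
The bound by $S(x)$ uses $\min\{a_z,a_y\}\ge a_za_y$. Since $N(z)\le S(z)$ and $k(z,x)\le a_z$,
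$$Q(x)\le4\kappa^2\sum_z\frac{N(z)}{\max\{S(x),U_z\}^2}\le4\kappa^2\int_0^\infty\frac{du}{\max\{S(x),u\}^2}=\frac{8\kappa^2}{S(x)}.$$
Thus $\Gamma_T\le1+8\kappa^2$, and Theorem 2 applies.

For the lower bound, let $\lambda(r)=\varphi_T(r)/\varphi_T(\sqrt2r)$. Since $\lambda(r)\lambda(\sqrt2r)=\varphi_T(r)/\varphi_T(2r)$, we have $\sup_r\lambda(r)\ge\sqrt\kappa$. It suffices to show that $\lambda(r)\le C(D_T^*)^3$ whenever $\lambda(r)\ge20$.

In that case $\varphi_T(r)=\varphi(r)$, and $\varepsilon=\varphi_T(\sqrt2r)$ lies in $[1/T,1/20]$. Let $m=\lfloor1/(20\varepsilon)\rfloor$. Apply Corollary 1(b) to the origin and $m$ orthogonal vectors of length $r$. This gives $\lambda(r)/40\le m\varphi(r)\le C(D_T^*)^3$. ∎

*Proof (Proposition 1).* Take $\beta^2=2/(w\delta)$. By (1) and (3),
$$S^{-1/2}\le B\le C\sqrt{\log T}\,\big(S^{-1/2}+Q^{1/2}\big).$$
Moreover $Q(x)^{1/2}\le\sum_zN(z)k(z,x)S(z)^{-3/2}$. Write $S_t=S(\cdot\,;N_t)$, and note that $k(z,x_{t+1})=S_{t+1}(z)-S_t(z)$. Expanding $N_t$ into individual visits,
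$$\sum_{t=0}^{n-1}Q(x_{t+1};N_t)^{1/2}\le\sum_{i=1}^{n-1}\sum_{t=i}^{n-1}\frac{S_{t+1}(x_i)-S_t(x_i)}{S_t(x_i)^{3/2}}.$$
Since $S_{t+1}\le2S_t$, the inner sum is at most $2^{3/2}\int_{S_i(x_i)}^\infty u^{-3/2}\,du\le6S_{i-1}(x_i)^{-1/2}$. ∎

## C Standard Kernels

All four upper bounds come from one construction.

**Lemma 4.** *Let $g_\omega:\mathcal X\to[0,1]$ be a measurable family of functions and $\nu$ a $\sigma$-finite measure on the index $\omega$. Set*
$$A_\omega=1+\sum_yN(y)g_\omega(y),\qquad H(x;N)=\int\frac{g_\omega(x)^2}{A_\omega}\,\nu(d\omega).$$
*Suppose that $0<a\le S(x;N)H(x;N)\le a'<\infty$ for all $x$ and $|N|\le T$. Then an admissible Bayesian mixture has distortion at most $16a'/a$.*

*Proof.* Let $\Lambda$ be the measure $(a')^{-1}\nu(d\omega)\,e^{-u}u^{-2}\,du$ on pairs $(\omega,u)$ with $u>0$. Let $\Lambda_0$ be its restriction to a set of finite measure. The prior draws a Poisson process $\{(\omega_i,u_i)\}$ with intensity $\Lambda_0$ and sets
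$$p(x)=\frac1{2|\mathcal X|}\exp\Big(-\sum_iu_ig_{\omega_i}(x)\Big),$$
with the remainder on $\bot$. All probabilities on $\mathcal X$ are at most $\frac12$.

For $f\ge0$, the Laplace functional is $\mathbb Ee^{-\sum_if(\omega_i,u_i)}=\exp(-\int(1-e^{-f})\,d\Lambda_0)$. The log marginal likelihood is therefore
$$F(N)=-|N|\log(2|\mathcal X|)-\int\big(1-e^{-u(A_\omega-1)}\big)\,d\Lambda_0,$$
and
$$\mathrm{PG}(x;N)=\Delta_{x,1}F(N)=\int e^{-u(A_\omega-1)}\big(1-e^{-ug_\omega(x)}\big)^2\,d\Lambda_0.$$
Because $ve^{-v}\le1-e^{-v}\le v$, the same integral against $\Lambda$ lies between $H/(3a')$ and $H/a'$. There are finitely many pairs $(x,N)$. By monotone convergence, we can choose $\Lambda_0$ so that for all of them
$$\frac a{4a'S}\le\mathrm{PG}\le\frac1S.$$
By (1), $S/4\le\hat N\le4(a'/a)S$. ∎

### C.1 Neighbourhood Counts (Theorem 4a)

*Proof.* For the lower bound, apply Corollary 1(a) with $z,x,y$ at positions $0,\lfloor r\rfloor,2\lfloor r\rfloor$ on an axis. This gives $1\le CD^3/T$.

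For the upper bound, let $\nu$ be counting measure on $\mathbb Z^d$ and $\varepsilon=(\sigma T)^{-1/3}$. Set $g_z(z)=1$, and $g_z(x)=\varepsilon k(z,x)$ for $x\ne z$. Then $\varepsilon S(x)\le A_x\le S(x)$, and the terms of $H(x)$ with $z\ne x$ total at most $\sigma\varepsilon^2$. Since $S\le2T$,
$$1\le SH\le\varepsilon^{-1}+2T\sigma\varepsilon^2=3(\sigma T)^{1/3}.$$
Lemma 4 completes the proof. ∎

### C.2 The Gaussian Kernel (Theorem 4b)

*Proof.* For the lower bound, place $z,x,y$ at $0,r,3r$ on a line, with $e^{-9r^2}=1/T$. Then $k(z,x)^2k(x,y)=T^{-2/3}$ and $k(z,y)=1/T$. Corollary 1(a) gives $D^3\ge cT^{1/3}$.

For the upper bound, suppose first that $\mathcal X\subset\mathbb Z^d$. Let $\nu$ be counting measure on $\mathbb Z^d$, let $\varepsilon=T^{-1/9}$, and set
$$g_z(x)=\begin{cases}\varepsilon\,k(z,x)&\text{if }x\ne z\text{ and }k(z,x)\ge\varepsilon^4,\\ k(z,x)&\text{otherwise.}\end{cases}$$
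We claim that for $z\ne x$ and every $y$,
$$g_z(x)^2k(x,y)\le\varepsilon^{-1}\big(g_z(y)+\varepsilon^9\big).\tag{4}$$
If $k(z,x)<\varepsilon^4$, the left-hand side is at most $\varepsilon^8$ and (4) holds. Otherwise let $h=k(z,y)$. The triangle inequality and $\frac23(u+v)^2\le2u^2+v^2$ give $k(z,x)^2k(x,y)\le h^{2/3}$. The left-hand side of (4) is then at most $\varepsilon^2h^{2/3}$, and there are two cases.

- If $h\ge\varepsilon^4$, then $\varepsilon^2h^{2/3}\le h\le\varepsilon^{-1}g_z(y)$.
- If $h<\varepsilon^4$, then $g_z(y)=h$, and $\varepsilon^2h^{2/3}=\varepsilon^{-1}h^{2/3}(\varepsilon^9)^{1/3}\le\varepsilon^{-1}(h+\varepsilon^9)$.

This proves (4). Multiply it by $N(y)$, sum over $y$, and use $|N|\varepsilon^9\le1$ to obtain
$$g_z(x)^2S(x)\le1+A_z/\varepsilon\le2A_z/\varepsilon.$$
Thus each term of $S(x)H(x)$ with $z\ne x$ is at most $2/\varepsilon$. The term $z=x$ lies in $[1,1/\varepsilon]$, because $\varepsilon S(x)\le A_x\le S(x)$.

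At most $(1+2\sqrt{\log T})^d$ lattice points have $k(z,x)\ge1/T$. The others contribute at most $2T\cdot T^{-1}\sum_zk(z,x)=O_d(1)$ to $S(x)H(x)$. Hence
$$1\le SH\le O_d\big(T^{1/9}\log^{d/2}T\big).$$

For general $\mathcal X\subset\mathbb R^d$, evaluate each $g_z$ at a nearest lattice point. The last display then holds with $S$ replaced by the count $\bar S$ of the rounded states. Rounding changes a distance $r$ by at most $\sqrt d$, and $r\mapsto\min\{r^2,\log T\}$ is $2\sqrt{\log T}$-Lipschitz. So $\max\{k,1/T\}$ changes by a factor of at most $e^{2\sqrt{d\log T}}$. Replacing $k$ by this maximum at most doubles a count. Hence $S$ and $\bar S$ agree within a factor $2e^{2\sqrt{d\log T}}=T^{o(1)}$, and Lemma 4 applies. ∎

### C.3 The Laplace Kernel (Theorem 4c)

*Proof.* For the lower bound, let $m=\lfloor\min\{e^{d/64},T/20\}\rfloor$. We may assume $m\ge2$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $\frac14$ with probability at most $e^{-d/32}$. A union bound gives $m$ unit vectors whose pairwise distances are at least $\sqrt{3/2}>\frac65$.

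Scale these vectors to length $\frac56\log m$. Their pairwise similarities are at most $1/m$, and each has similarity $m^{-5/6}$ to the origin. Corollary 1(b) gives $m^{1/6}\le CD^3$.

For the upper bound, let $\nu$ be Lebesgue measure and $g_z(x)=e^{-\|x-z\|}$. By the triangle inequality, $g_z(x)S(x)\le A_z\le S(x)/g_z(x)$. Hence
$$\int e^{-3\|z\|}\,dz\le SH\le\int e^{-\|z\|}\,dz.$$
The two integrals have ratio $3^d$, and Lemma 4 applies. ∎

### C.4 The Inverse Kernel (Theorem 4d)

*Proof.* Let $P$ be a $2\times d$ matrix of independent $\mathcal N(0,\frac12)$ entries. For $v\ne0$, the ratio $\|Pv\|^2/\|v\|^2$ is exponential with mean 1. Let $\omega=(P,z)$ with $z\in\mathbb R^2$, and let $\nu$ be the product of the law of $P$ and $dz/\pi$. Set
$$g_\omega(x)=\frac1{1+\|Px-z\|^2},\qquad k_P(x,y)=\frac1{1+\|Px-Py\|^2}.$$
Then $\int g_\omega(x)^2\,dz/\pi=1$ and $\mathbb E[1/k_P]=1/k$. We use the elementary bound
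$$L(v):=\frac{\log(1+v)}v\le\frac{1+\log(1+v)}{1+v},\qquad L(0):=1.$$

*Upper bound on $H$.* Let $s=\sum_yN(y)k_P(x,y)\le T$. Since $g_\omega(y)\ge g_\omega(x)k_P(x,y)/2$, we have $A_\omega\ge1+g_\omega(x)s/2$. Substituting $u=\|Px-z\|^2$,
$$\int\frac{g_\omega(x)^2}{A_\omega}\frac{dz}\pi\le\int_0^\infty\frac{du}{(1+u)(1+u+s/2)}=L(s/2)\le\frac{C\log T}{1+s}.$$
By the Cauchy–Schwarz inequality,
$$\frac{S(x)^2}{1+s}\le1+\sum_yN(y)\frac{k(x,y)^2}{k_P(x,y)}.$$
The right-hand side has expectation $S(x)$. Thus $SH\le C\log T$.

*Lower bound on $H$.* Let $r=\|Px-Py\|$. Outside the disc of radius $r/2$ around $Py$ we have $g_\omega(y)\le4k_P$, and inside it we have $g_\omega(x)\le4k_P$. Therefore
$$\int g_\omega(x)^2g_\omega(y)\,\frac{dz}\pi\le4k_P+4k_P^2r^2\le8k_P.$$
Splitting the expectation over the exponential variable at 1,
$$\mathbb Ek_P\le L(\|x-y\|^2)+k\le k\big(2+\log(1/k)\big)\le k(2+\log T)+1/T.$$
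Jensen's inequality for the probability measure $g_\omega(x)^2\nu(d\omega)$ now gives
$$H(x)\ge\Big(1+8\sum_yN(y)\,\mathbb Ek_P(x,y)\Big)^{-1}\ge\frac c{S(x)\log T}.$$
Lemma 4 gives distortion at most $C\log^2T$. ∎
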